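\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Linear Variance for the Logarithm of Steele's Statistic\\ in Uniform Random Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steele's statistic $T_n$ counts, with multiplicity, all common subsequences of two words of length $n$. For independent uniform words over any fixed alphabet with at least two letters, we prove that the variance of $\log(1+T_n)$ is of order $n$. We also show that $T_n$ is typically exponentially smaller than its mean. The main step is a localization theorem for a uniformly chosen common subsequence. The limiting distribution is not determined.
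\end{abstract}

\section{Introduction}

Let $X=X_1\cdots X_n$ and $Y=Y_1\cdots Y_n$ be independent words whose letters are i.i.d.\ and uniform on $[a]=\{1,\dots,a\}$, where $a\ge2$ is fixed. Their similarity is usually measured by the length $LC_n$ of a longest common subsequence. Chv\'atal and Sankoff \cite{CS} proved that $\E LC_n/n$ converges, Steele \cite{S86} proved that $\Var(LC_n)=O(n)$, and Waterman \cite{W} conjectured that this order is correct. Linear lower bounds were obtained for strongly biased letters \cite{LM,HM} and for words to which long constant blocks are added \cite{AHM}; see also \cite{DH}. With uniform letters there is no bias to exploit.

In 1982 Steele \cite{S82} suggested counting all common subsequences instead:
\[
T_n=\sum_{k=1}^n T_{n,k},\qquad
T_{n,k}=\sum_{i_1<\dots<i_k}\ \sum_{j_1<\dots<j_k}\mathbf 1(X_{i_1}=Y_{j_1},\dots,X_{i_k}=Y_{j_k}).
\]
I\c{s}lak and \"Ozdemir \cite{IO} studied $T_{n,k}$ for fixed $k$ and computed the asymptotics of $\E T_n$, which give $n^{-1}\log\E T_n\to2\log(1+a^{-1/2})$. They left the study of $T_n$ itself as their final goal. This statistic is the partition function of a directed polymer whose $n^2$ weights are determined by only $2n$ letters; compare \cite{B}. The closest rigorous work we know is that of Jeong and Pernice \cite{JP}, who show that the number of embeddings of one random binary word in another is typically exponentially smaller than its mean. For polymers with independent weights in dimension $1+1$, such a gap is due to Comets and Vargas \cite{CV}. We know of no earlier lower bound for $\Var\log(1+T_n)$ that tends to infinity.

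We solve the variance problem for Steele's statistic on the logarithmic scale. For every $a\ge2$ there is $c_a>0$ such that
\[
c_an\le\Var\log(1+T_n)\le8n\qquad\text{for all }n\ge1
\]
(Theorem \ref{main}). We also prove that $n^{-1}\log(1+T_n)$ converges in probability to a constant strictly smaller than $2\log(1+a^{-1/2})$ (Corollary \ref{gap}).

As in \cite{AHM}, we want to show that replacing a block of $X$ by $L$ copies of one letter lowers the statistic on average. Here $L$ must stay fixed as $n\to\infty$. The word $Y$ then contains many stretches that favour the constant block, and a common subsequence might move to one of them. We exclude this in two steps. First we construct couplings of two uniform words that raise $\log(1+T_n)$ by an arbitrarily large multiple of their mutual information. Then we show that exponentially many nearly optimal positions would supply that information for free, which leads to a contradiction. The first step uses the entropy of the locations of rare favourable regions, in the spirit of Junk's argument for polymers in weak disorder \cite{J}. The second uses the soft covering method \cite{HV}.

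Our notation is as follows. The length of a word $x$ is $|x|$, and $x_{(i,i']}$ is the factor $x_{i+1}\cdots x_{i'}$. An \emph{alignment} of $x$ and $y$ is a possibly empty sequence of pairs $(i,j)$ with $x_i=y_j$, strictly increasing in both coordinates. Its pairs are \emph{matches}, positions in $x$ are \emph{rows}, and positions in $y$ are \emph{columns}. Let $Z(x,y)$ be the number of alignments and $F=\log Z$, so that $Z(X,Y)=1+T_n$. The uniform law on alignments is $\mu$. For an alignment $\pi$, let $j_\pi(i)$ be the last column matched to a row $\le i$, or $0$ if there is none. Define $i_\pi(j)$ symmetrically. Entropy and mutual information are denoted by $H$ and $I$.

We use three standard inequalities \cite{BLM}. Let $g$ be a function of independent variables.
\begin{itemize}
\item (Efron--Stein) If $g_i$ does not depend on the $i$th variable, then $\Var g\le\sum_i\E(g-g_i)^2$.
\item (McDiarmid) If changing the $i$th variable changes $g$ by at most $c_i$, then $\PP(\pm(g-\E g)\ge t)\le\exp(-2t^2/\sum c_i^2)$.
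\item (Marton \cite{M}) A law on $[a]^m$ with relative entropy $D$ from the uniform law can be coupled to the uniform law with expected Hamming distance at most $\sqrt{mD/2}$.
\end{itemize}

Section \ref{s2} treats the growth rate and the upper bound. The couplings are constructed in Section \ref{s3}, the localization theorem is proved in Section \ref{s4}, and Section \ref{s5} gives the lower bound.

\section{Growth rate of $T_n$}\label{s2}

We have $Z(xx',yy')\ge Z(x,y)Z(x',y')$ and
\[
Z(x,y)\le\binom{|x|+|y|}{|x|}\le e^{\Phi(|x|,|y|)},\qquad \Phi(s,t)=(s+t)\log(s+t)-s\log s-t\log t .
\]
Changing a letter of $x$ changes $F$ by at most $\log(1+|y|)$. Let $\bar F(p,q)$ be the mean of $F$ for independent uniform words of lengths $p$ and $q$. By superadditivity,
\[
f(s,t)=\lim_{n\to\infty}n^{-1}\bar F(\lfloor sn\rfloor,\lfloor tn\rfloor)
\]
exists and $\bar F\le f$. The function $f$ is symmetric, homogeneous, concave and nondecreasing. Since $0\le f\le\Phi$, it is continuous on $[0,\infty)^2$, and by monotonicity the convergence is locally uniform.

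If the first word is constant, the corresponding rate is $\Phi(s,t/a)$. A random word does strictly better.

\begin{theorem}\label{better}
For $s,t>0$ we have $f(s,t)>\Phi(s,t/a)$, and $f$ is strictly increasing in each variable.
\end{theorem}

\begin{proof}
Fix $\rho\in(0,1)$ and a small $\eps\ge0$. We align two infinite uniform words one match at a time. From the last match $(i,j)$, go through the rows $i+1,i+2,\dots$ and stop at each with probability $\rho$, except that at row $i+1$ the probability is $\rho+\eps(\mathbf 1(X_{i+1}=Y_{j+1})-1/a)$. Then go through the columns beyond $j$ that carry the chosen letter, and stop at each with probability $1-\rho$. (For $\eps=0$ this resembles the skipping construction in \cite{JP}.)

No letter beyond the new match is examined, so the steps are i.i.d. A step uses $1/\rho$ rows on average. The chosen letter equals $Y_{j+1}$ with probability $1/a+\eps(a-1)/a^2$, so a step uses $a/(1-\rho)-\eps(a-1)/a$ columns on average. Minus the logarithm of its probability given the words has mean $\Phi(1/\rho,1/(1-\rho))-O(\eps^2)$, because the perturbation has mean zero. A set of total probability at least $1/2$ whose elements have probability at most $e^{-z}$ has at least $e^z/2$ elements. The law of large numbers therefore gives
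\[
f\Big(\frac1\rho,\frac a{1-\rho}-\eps\frac{a-1}a\Big)\ge\Phi\Big(\frac1\rho,\frac1{1-\rho}\Big)-O(\eps^2).
\]
Taking $\eps=0$ gives $f(s,t)\ge\Phi(s,t/a)$. Thus the concave function $f(s,\cdot)$ is unbounded, and its one-sided derivatives are positive. A small $\eps>0$ now gives strict inequality.
\end{proof}

The next three lemmas are used throughout.

\begin{lemma}\label{del}
For any words $x,y$ there are numbers $\phi_i\ge0$ with $\sum_i\phi_i^2\le2|x|+2|y|$ such that deleting any set $D$ of rows lowers $F(x,y)$ by at most $\sum_{i\in D}\phi_i$. For independent uniform words, $\Var F(x,y)\le4(|x|+|y|)$.
\end{lemma}

\begin{proof}
Let $\pi\sim\mu$, so that $H(\pi)=F(x,y)$, and put $d_i=j_\pi(i)-j_\pi(i-1)$. The alignment is determined by its matches outside $D$ and by $(d_i)_{i\in D}$. Comparison with the geometric law gives $H(d_i)\le\phi_i:=1+\log(1+\E_\mu d_i)$. This proves the deletion bound. Also $\phi_i\le1+\sqrt{\E_\mu d_i}$ and $\sum d_i\le|y|$, which bounds $\sum\phi_i^2$. The variance bound follows by applying Efron--Stein to the letters of both words.
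\end{proof}

\begin{lemma}\label{reg}
Fix $A\ge1$ and $\eps>0$. There are $c>0$ and, for each large $L$, a set of \emph{regular} words, closed under taking factors, such that the following hold for words of length at most $AL$.
\begin{enumerate}
\item[(i)] A uniform word is irregular with probability at most $e^{-cL}$.
\item[(ii)] If $x,y$ are regular, then $F(x,y)\ge f(|x|,|y|)-\eps L$, and each letter occurs at most $|y|/a+\eps L$ times in $y$.
\item[(iii)] For independent uniform words, $\PP(F(x,y)>f(|x|,|y|)+\eps L)\le e^{-cL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $b$ with $\bar F(\lfloor sb\rfloor,\lfloor tb\rfloor)\ge b(f(s,t)-\eps/3)$ on $[0,A]^2$. Let $\eta>0$ be small and $z=\lceil\eta L\rceil$. Call a word regular if, for each $p\le Ab$, any $z$ consecutive blocks of length $p$ in it have empirical distribution within $\eta$ of uniform. Hoeffding's inequality gives (i), and $p=1$ gives the letter count in (ii).

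Let $|x|=sL$, $|y|=tL$, $p=\lfloor sb\rfloor$ and $q=\lfloor tb\rfloor$. If $pq=0$, the bound on $F$ in (ii) is trivial. Otherwise let $x^u,y^u$, for $u\le k=\lfloor L/b\rfloor$, be the successive blocks of lengths $p$ and $q$. For $0\le u'<z$ we have $F(x,y)\ge\sum_{u\le k-z}F(x^u,y^{u+u'})$. Average over $u'$, and use the regularity first of $y$ and then of $x$. This gives $F(x,y)\ge k\bar F(p,q)-O_{A,b}(\eta L)$, which proves (ii) for small $\eta$.

For (iii), cut $x$ into blocks $x_t$ of a large length $b$, the last possibly shorter. Then $Z(x,y)\le\sum\prod_tZ(x_t,y_t)$, where the sum is over the $\exp(O(L\log b/b))$ ways of cutting $y$ into as many pieces $y_t$. For each of these, $\sum_tF(x_t,y_t)$ has mean at most $f(|x|,|y|)$. The sum of the squares of its McDiarmid constants is at most
\[
b\sum_t\log^2(1+|y_t|)+|y|\log^2(1+b)=O(L\log^2b).
\]
So it exceeds its mean by $\eps L/2$ with probability at most $\exp(-c'L/\log^2b)$, with $c'$ independent of $b$. A union bound proves (iii) when $b$ is large.
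\end{proof}

Consider $n$ independent random variables placed in a row; in applications we concatenate the words involved. A \emph{cell} is an $N$-tuple of disjoint nonempty intervals of positions, each of length at most $W$. A list of cells is \emph{$k$-ordered} if its intervals can be given $k$ colours so that the colours within a cell are distinct, and the intervals of each colour are disjoint and increase along the list.

\begin{lemma}\label{chain}
Attach to each cell an event of probability at most $\xi$ that depends only on the variables in the cell. The expected length of the longest $k$-ordered list of cells whose events all occur is at most $CNk^3W^2(n\xi^{1/N}+1)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
A cell meets at most $NWk$ cells of such a list. So a sublist containing at least a fraction $1/(NWk)$ of the cells has all its intervals disjoint, and its events are independent. A list of $m$ cells is specified by the colours and lengths of its intervals and by the set of pairs (colour, left endpoint). Hence a disjoint list of $m$ cells occurs with probability at most
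\[
(kW)^{Nm}\binom{kn}{Nm}\xi^m\le\big(ek^2Wn\xi^{1/N}/m\big)^{Nm}.
\]
This is at most $2^{-m}$ once $m\ge2ek^2Wn\xi^{1/N}$.
\end{proof}

\section{Couplings of uniform words}\label{s3}

In this section a coupling is a joint law of two words under which each word is exactly uniform.

\begin{theorem}\label{couple}
For all $r,v>0$ there are positive integers $p,q$ with $q<vp$, and a coupling of words $x,y$ of lengths $p,q$, such that
\[
\E F(x,y)-rI(x;y)>f(p,vp).
\]
\end{theorem}

\begin{proof}
We first prove this for $r=0.95$. We then show that if it holds for some $r\ge0.95$ and all $v$, it holds for $1.1r$ and all $v$.

\medskip\noindent\emph{Step 1: the case $r=0.95$.}
Let $p$ be large and $q=\lceil vp\rceil-1$. Let $k$ maximize $A_k=\binom pk\binom qka^{-k}$. Then $k$ is of order $p$, and Jensen's inequality and Stirling's formula give $f(p,vp)\le\log A_k+O(\log p)$.

Choose $k$ positions uniformly in each word, fill them with the same uniform word, and fill the other positions independently and uniformly. The density of this coupling with respect to the product law is $Z_k/A_k$, where $Z_k$ counts alignments with $k$ matches. Hence $\E F\ge\log A_k+I(x;y)$. It is enough to prove $I(x;y)\ge cp^{1/3}$.

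Cut each word into $\lfloor p^{1/3}\rfloor$ nearly equal pieces $x^u,y^u$. The $t$th planted pair is within $O(\sqrt p)$ of $(tp/k,tq/k)$ in $L^2$. So $(x^u,y^u)$ contains at least $cp^{2/3}$ planted pairs on average. The standardized numbers of ones in $x^u$ and $y^u$ therefore have covariance bounded below, and they have bounded fourth moments. By Cauchy--Schwarz their joint law is bounded away from the product law in total variation, and Pinsker's inequality gives $I(x^u;y^u)\ge c$. Since the $x^u$ are independent, $I(x;y)\ge\sum_uI(x^u;y^u)\ge cp^{1/3}$.

\medskip\noindent\emph{Step 2: planting along an alignment.}
Assume the theorem for $r$ and fix $v$. Let $X,Y$ be independent uniform words of lengths $nb$ and $\lceil vnb\rceil-1$, and let $\pi\sim\mu$. Asymptotic notation below refers to $n\to\infty$ followed by $b\to\infty$. For $t\le n$ put
\[
j_t=j_\pi(tb),\qquad x_t=X_{((t-1)b,tb]},\qquad y_t=Y_{(j_{t-1},j_t]}.
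\]
By Lemma \ref{del}, $F(X,Y)/(nb)\to f(1,v)>0$ in probability. Counting alignments with few matches shows that, for some $\delta=\delta(v)>0$, $\pi$ has at least $\delta nb$ matches with probability tending to one. Blocks with $|y_t|/b\notin[1/B,B]$ contain at most $(1+v)nb/B$ matches. So for $B=2(1+v)/\delta$, at least $\delta n/2$ blocks have $|y_t|/b\in[1/B,B]$ on this event.

By the hypothesis and compactness, $[1/B,B]$ is covered by finitely many intervals $[q/p,u]$, each having a coupling of lengths $p,q$ with $\E F-rI>f(p,up)$. Mixing in a little of the product law, we may assume that the densities are positive. Each has $I>0$, since $\bar F\le f$. Take $b$ divisible by all the $p$. One of the intervals contains $|y_t|/b$ for at least $2\beta n$ indices $t$ on average, where $\beta>0$ does not depend on $b$ or $n$. Fix that interval.

The product of $b/p$ copies of its coupling joins words of lengths $b$ and $d=bq/p$. Write $e^{\lambda(x,y)}$ for its density, $J=bI/p$ for its mutual information, and $P_y$ for the conditional law of $x$. Then $J$ is of order $b$, and changing a letter changes $\lambda$ by $O(1)$. Let $\bar y_t$ consist of the first $d$ letters of $y_t$. Call $t$ \emph{usable} if $d\le|y_t|\le ub$ and, for $x\sim P_{\bar y_t}$,
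\begin{equation}\label{usable}
\E_xF(x,\bar y_t)\ge F(x_t,y_t)+rJ,\qquad \E_x|\lambda(x,\bar y_t)-J|\le b^{2/3}.
\end{equation}
For independent uniform words of such lengths, \eqref{usable} fails with probability at most $\exp(-cb^{1/3})$. This follows from superadditivity, Hoeffding's inequality and Lemma \ref{reg}(iii). By Lemma \ref{chain} with $N=k=2$, at least $\beta n$ indices are usable on average.

Let $S\subset[n]$ contain each index with probability $\theta=e^{-J/10}$, independently of everything else. Let $S'$ be the set of usable elements of $S$, and put
\[
\nu=\E|S'|\ge\beta\theta n,\qquad \sigma=\{(t,j_{t-1},j_t):t\in S'\},\qquad \mathcal H=H(\sigma\mid X,Y,S).
\]
Form $X'$ from $X$ by replacing $x_t$ with $x_t'\sim P_{\bar y_t}$ for each $t\in S'$. We generate $x'_t$ as a function of $\bar y_t$ and of $U_t$, where $U_1,\dots,U_n$ are new independent variables. Put $x_t'=x_t$ for $t\notin S'$.

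\medskip\noindent\emph{Step 3: restoring uniformity.}
Let $\tau$ record all the $j_t$ and the set of usable indices, so that $H(\tau)=O(n\log b)$. Given $(X,\tau)$, the mean relative entropy of $Y$ from the uniform law is at most $H(\tau)$. For the subfamily $(\bar y_t)_{t\in S'}$ it is at most $\theta H(\tau)$. Indeed, expand the relative entropy of all the usable $\bar y_t$ by the chain rule. Each term is retained with probability $\theta$, and by convexity it does not increase when some conditioning is dropped.

The kernel $P_y$ maps the uniform law to the uniform law. By data processing,
\[
H((x'_t)_{t\in S'}\mid X,\tau,S)\ge\nu b\log a-\theta H(\tau).
\]
Since $H(S'\mid S)\le\theta n$, we also have $H((x_t)_{t\notin S'}\mid S,S')\ge(n-\nu)b\log a-\theta n$. Together these give
\[
H(X'\mid S)\ge nb\log a-O(\nu\log b).
\]
Given $S$, the letters outside the blocks of $S$ are uniform. Apply Marton's inequality conditionally on $S$ and on these letters. From $(X',S)$ and new randomness we obtain an exactly uniform word $X''$. It differs from $X'$ only in blocks of $S$, and in $O(\nu\sqrt{b\log b})$ rows on average. We call these rows \emph{corrected}. The required coupling is $(X'',Y)$.

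\medskip\noindent\emph{Step 4: the gain.}
Condition on $(X,Y,S,\sigma,X',X'')$. The conditional entropy of $\pi$ is $\E F(X,Y)-\mathcal H$. Let $\pi^-$ be $\pi$ without its matches in the blocks of $S'$ and in the corrected rows. We recover $\pi$ from $\pi^-$, from alignments of $(x_t,y_t)$ for $t\in S'$, and from the increments of $j_\pi$ at corrected rows. These increments have expected sum at most $\E\sum_{t\in S}|y_t|=O(\nu b)$, and their expected number is $o(\nu b)$. As in Lemma \ref{del}, with Cauchy--Schwarz, their entropy is $o(\nu b)$.

On the other hand, $\pi^-$ together with any alignments of $(x''_t,y_t)$, $t\in S'$, is an alignment of $X''$ and $Y$. Therefore
\[
\E F(X'',Y)\ge\E F(X,Y)-\mathcal H+\E\sum_{t\in S'}\big(F(x''_t,y_t)-F(x_t,y_t)\big)-o(\nu b).
\]
Each correction changes $F(x_t',\bar y_t)$ by $O(\log b)$. So \eqref{usable} gives
\begin{equation}\label{gain}
\E F(X'',Y)\ge\E F(X,Y)-\mathcal H+r\nu J-o(\nu b).
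\end{equation}

\medskip\noindent\emph{Step 5: the information.}
We have $H(X,S,\sigma\mid Y)=nb\log a+H(S)+\mathcal H$. Replacing $X$ by $X'$ removes entropy at most $\nu b\log a$. By \eqref{usable}, it adds entropy at least $\nu(b\log a-J-b^{2/3})$. Replacing $X'$ by $X''$ loses at most $H(X'\mid X'',S)=o(\nu b)$. Also, a random subset of $[n]$ of mean size $m$ has entropy at most $m\log(en/m)$. Hence $H(S)-H(S\setminus S')\ge\nu J/10-\theta n$. Since $\sigma$ and $S\setminus S'$ determine $S$, we obtain
\begin{equation}\label{info}
I(X'';Y)\le0.9\,\nu J-\mathcal H+H(\sigma\mid X'',Y)+o(\nu b).
\end{equation}

We claim that $H(\sigma\mid X'',Y)=o(\nu b)$. Draw $\hat\sigma$ from the conditional law of $\sigma$ given $(X'',Y)$, using new randomness. Call a triple $(t,j,j')$ \emph{high} if $\lambda(x_t'',Y_{(j,j+d]})\ge3J/4$. On average only $o(\nu)$ blocks contain more than $b^{2/3}$ corrected rows. By this and \eqref{usable}, on average all but $o(\nu)$ triples of $\sigma$ are high. The same holds for $\hat\sigma$. Hence on average all but $o(\nu)$ triples of $\hat\sigma$ satisfy
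\begin{equation}\label{high}
\lambda(x'_t,Y_{(j,j+d]})\ge J/2.
\end{equation}
For fixed $x$ and uniform $y$ we have $\E e^{\lambda(x,y)}=1$, so $\PP(\lambda(x,y)\ge J/2)\le e^{-J/2}$. We now apply Lemma \ref{chain} twice.
\begin{itemize}
\item For triples with $t\notin S'$, use the cells formed by block $t$ of $X$ and the columns $(j,j+d]$, with $N=k=2$.
\item For triples with $t\in S'$ such that $(j,j+d]$ is disjoint from the columns of $\bar y_t$, use the cells formed by these two intervals and $U_t$, with $N=k=3$.
\end{itemize}
The expected number of triples of these two kinds that satisfy \eqref{high} is at most $b^{O(1)}e^{-J/6}n=o(\nu)$.

Thus, with $o(\nu)$ exceptions on average, each triple of $\hat\sigma$ has $t\in S'$ and $|j-j_{t-1}|<d$. Given $\sigma$, these triples have entropy $O(\nu\log b)$. The exceptions are specified by their set of blocks, their set of starting columns and their lengths. Since $\log(nb/\nu)=O(b)$, they have entropy $o(\nu b)$. The claim follows, because
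\[
H(\sigma\mid X'',Y)=H(\hat\sigma\mid X'',Y,\sigma)\le H(\hat\sigma\mid\sigma).
\]

Combining \eqref{gain} and \eqref{info},
\[
\E F(X'',Y)-1.1r\,I(X'';Y)\ge\E F(X,Y)+0.01\,r\nu J+(1.1r-1)\mathcal H-o(\nu b).
\]
Here $1.1r>1$. For a fixed large $b$ the right side is at least $f(nb,vnb)+cn-o(n)$ with $c>0$. This completes the induction.
\end{proof}

\begin{corollary}\label{gap}
For every $a\ge2$, $n^{-1}\log(1+T_n)\to f(1,1)$ in probability, and $f(1,1)<2\log(1+a^{-1/2})$.
\end{corollary}

\begin{proof}
Convergence follows from Lemma \ref{del}. Take $r=v=1$ in Theorem \ref{couple}. By Jensen's inequality, $\E F-I$ is at most the logarithm of the mean of $Z$ for independent words. So
\[
pf(1,1)<\log\sum_k\binom pk^2a^{-k}\le2p\log(1+a^{-1/2}).\qedhere
\]
\end{proof}

We shall use Theorem \ref{couple} in the following form.

\begin{lemma}\label{rich}
Given $B\ge1$ and $r>0$, there are $\iota,\kappa,\Lambda>0$ with the following property. For each large $\ell$ there is a function $G(x,y)$, defined for $\ell/B\le|x|\le B\ell$ and $|y|=\ell$, such that:
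\begin{enumerate}
\item[(i)] $G(x,y)\le F(x,y)-f(|x|,\ell)$, and changing a letter changes $G$ by at most $\Lambda$.
\item[(ii)] Call a family $(x_u)$ \emph{rich} if $\max_uG(x_u,y)\ge r\iota\ell$ for at least half of all $y$. If $N\ge e^{2\iota\ell}$, then $N$ independent uniform words with prescribed lengths in $[\ell/B,B\ell]$ fail to be rich with probability at most $e^{-\kappa\ell N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{couple} with $2r$ and with the two words interchanged. For each $v$ there are $\iota>0$ and a coupling with $|y|=p$ and $|x|=q$ such that
\[
q<vp,\qquad I<\iota p,\qquad \E F>p(f(1,v)+2r\iota).
\]
These inequalities persist for nearby $v$. They can also be achieved for any $\iota'<\iota$: fill a fraction $\iota'/\iota$ of the length with copies of the coupling, and the rest with a long independent pair. By compactness, one $\iota$ and finitely many couplings serve all $v\in[1/B,B]$.

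Use the coupling for $v=|x|/\ell$. Let $G$ be the sum of $F$ over the first $\lfloor\ell/p\rfloor$ pairs of blocks of lengths $q,p$, minus $f(|x|,\ell)$. Then (i) holds. Couple each of these pairs of blocks, leave the remaining letters independent, and let $\mathcal L(x,y)$ be the resulting density. Under this coupling, the law of large numbers gives $G\ge2r\iota\ell$ and $\mathcal L\le e^{\iota\ell}$ with probability $1-o(1)$, uniformly in $|x|$.

Suppose that (ii) fails. Apply Marton's inequality to the uniform law conditioned on not being rich. It couples a uniform family $(x_u)$ to a family $(x'_u)$ that is never rich, with expected total distance at most $N\ell\sqrt{B\kappa}$. Choose $U\in[N]$ uniformly and independently, and draw $y$ with density $\mathcal L(x_U,\cdot)$. If $\kappa$ is small, Markov's inequality shows that $G(x'_U,y)\ge r\iota\ell$ with probability at least $3/4$.

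Given both families, $y$ has density $N^{-1}\sum_u\mathcal L(x_u,\cdot)$. Truncate $\mathcal L$ at $e^{\iota\ell}$ and compute the variance for each fixed $y$. With $y$ uniform and independent of the $x_u$, this gives
\[
\E\Big|N^{-1}\sum_u\mathcal L(x_u,y)-1\Big|\le o(1)+\sqrt{e^{\iota\ell}/N}=o(1).
\]
Since $(x'_u)$ is not rich, the probability in the previous paragraph is at most $1/2+o(1)$, a contradiction.
\end{proof}

\section{Localization of a random common subsequence}\label{s4}

From now on $X,Y$ are independent uniform words of length $n$. ``For large $L$ and $n$'' means for all $L\ge L_0$ and $n\ge n_0(L)$. The next theorem says that from a typical row, an exponentially sparse set of columns cannot be reached at any fixed exponential cost.

\begin{theorem}\label{loc}
Fix $h,s>0$. For each $L$ and $n$, let $\mathcal R\subset\{0,\dots,n\}$ be a set depending on $X,Y$, with $\E|\mathcal R|\le e^{-hL}n$. Then
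\[
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\,\E\,\#\{i:\mu(j_\pi(i)\in\mathcal R)\ge e^{-sL}\}=0.
\]
\end{theorem}

We first need control of the slope of an alignment. Choose $i$ uniformly in $\{0,\dots,n-L\}$, independently of the words, and write $X=X^-xX^+$ with $|X^-|=i$ and $|x|=L$. The \emph{gap} of an alignment of $X^-X^+$ and $Y$ is the maximal interval $(j,j']$ of columns that follows those matched to $X^-$ and precedes those matched to $X^+$. Let $m(j,j')$ be the proportion of these alignments with gap $(j,j']$. For every word $w$,
\begin{equation}\label{R}
R(w):=\frac{Z(X^-wX^+,Y)}{Z(X^-X^+,Y)}=\sum_{j\le j'}m(j,j')\,Z(w,Y_{(j,j']}).
\end{equation}
The alignments counted by the term $(j,j')$ have $j_\pi(i)=j$ and $j_\pi(i+|w|)\le j'$. Let $1^L$ denote the word of $L$ ones.

\begin{lemma}\label{slope}
For large $L$ and $n$, $\E\log^2R(1^L)\le CL^2$, where $C$ depends only on $a$. For each $\eps>0$ there are an integer $A\ge1$ and $\delta\in(0,1)$ such that, for large $L$ and $n$, with probability at least $1-\eps$,
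\begin{gather}
R(x)\ge e^{\delta L},\qquad \sum_{j'-j>AL}m(j,j')\binom{L+j'-j}L\le e^{-L},\label{sl1}\\
\mu\big(x\text{ has fewer than }\delta L\text{ matches, or }j_\pi(i+L)-j_\pi(i)>AL\big)\le e^{-\delta L}.\label{sl2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\omega=\max(1,(j'-j)/(2aL))$ and $Q=\sum m(j,j')\omega^{2L}$. Let $w$ be an independent uniform word of length $4aL$. With probability at least $1/2$ it contains each letter at least $2L$ times. In that case, using the most frequent letter of each gap in \eqref{R} gives $R(w)\ge Q$. Lemma \ref{del} and Cauchy--Schwarz, averaged over $i$, give
\[
\E\log^2Q\le2\,\E\log^2R(w)\le CL^2.
\]
Since $\binom{L+j'-j}L\le(3ae\omega)^L$, we have $R(1^L)\le(3ae)^LQ$, and the sum in \eqref{sl1} is at most $(6a^2e/A)^LQ$. This proves the moment bound. For large $A$ it also proves the second inequality of \eqref{sl1} with probability at least $1-\eps$.

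For the first inequality, we claim that there is $\delta_0\in(0,1)$ such that the following holds for every large $b$. With probability tending to one as $n\to\infty$, a uniform alignment of $X^-X^+$ and $Y$ has at most $\eps n$ rows $i'$ with $j_\pi(i'+b)-j_\pi(i')<\delta_0b$. Indeed, any other alignment has $\lfloor\eps n/b\rfloor$ disjoint blocks of this kind, and there are $\exp(O(n\log b/b))$ possible sets of blocks. Let $4\eta=f(1,1)-f(1-\eps,1)$, which is positive by Theorem \ref{better}. By Lemma \ref{reg}(iii) at scale $n$, with high probability the deletion of any such set leaves $F\le(f(1-\eps,1)+\eta)n$. For small $\delta_0$ the matches in the deleted blocks can be restored in at most $e^{\eta n}$ ways. So there are at most $e^{(f(1,1)-\eta)n}$ such alignments, which proves the claim.

The word $X^-X^+$ is independent of $i$. Hence, with probability at least $1-3\eps$, at least half of its alignments with $Y$ have $j_\pi(i+b)-j_\pi(i)\ge d:=\lceil\delta_0b\rceil$. From each of them remove the matches in columns $(j_\pi(i),j_\pi(i)+d]$. These matches lie in rows $(i,i+b]$, so the map is at most $4^b$-to-one. Gaps of length at least $d$ therefore have total $m$-weight at least $4^{-b}/2$.

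Take $b=\lceil L/K\rceil$ with $K$ a large constant. With probability tending to one, $x$ contains each letter at least $L/(2a)$ times. Then
\[
R(x)\ge\frac{4^{-b}}2\binom{\lfloor L/(2a)\rfloor}{\lceil d/a\rceil}\ge\frac{4^{-b}}2\,(K/4)^{\delta_0b/a}\ge e^{L/K}.
\]
By \eqref{R}, the left side of \eqref{sl2} is then at most
\[
e^{-L}+e^{-L/K}\sum_{k<\delta L}\binom Lk\binom{AL}k,
\]
which is at most $e^{-\delta L}$ for small $\delta$. Replacing $\eps$ by $\eps/5$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
We may assume $h\le1\le s$. Fix $\eps>0$, take $A,\delta$ from Lemma \ref{slope}, and put $B=8A/\delta$. Apply Lemma \ref{rich} with this $B$ and $r=100s/h$. Set
\[
\ell=\lceil hL/(5\iota)\rceil,\qquad g=r\iota\ell\ge20sL,\qquad N=\lceil e^{hL/2}\rceil,\qquad k=\lceil e^{2sL}\rceil.
\]
Then $N/(2B)\ge e^{2\iota\ell}$ for large $L$. Given $X,Y$, draw $k$ independent alignments from $\mu$, called \emph{samples}.

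Let $K$ be a large constant, chosen in Steps 1 and 2. Divide the columns into consecutive \emph{groups} of length $K\ell$, and each group into parts $y_1,\dots,y_K$ of length $\ell$. The \emph{passage} of an alignment $\pi$ through a group is the vector $\mathbf i=(i_0,\dots,i_K)$ of the values of $i_\pi$ at the boundaries of the parts. Its row interval is $(i_0,i_K]$, and we put $x_t=X_{(i_{t-1},i_t]}$. We use three terms.
\begin{itemize}
\item The index $t$ is \emph{active} if $\ell/B\le|x_t|\le B\ell$.
\item The passage is \emph{moderate} if $i_K-i_0\le BK\ell$ and at least $K/B$ indices are active.
\item It is \emph{ordinary} if it is moderate and, for all $t$, the words $x_t,y_t$ are regular and $F(x_t,y_t)\le f(|x_t|,\ell)+L/K$.
\end{itemize}
Regularity here is that of Lemma \ref{reg}, with error $L/K$ and for lengths up to $BK\ell$.

\medskip\noindent\emph{Step 1: few groups have many improvable parts.}
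For a group, an index $t$ and a word $y$ of length $\ell$, put
\[
\Psi_t(y)=\log\int\mathbf 1(\text{the passage is ordinary and }t\text{ is active})\,e^{G(x_t,y)}\,d\mu .
\]
Call $t$ \emph{improvable} if $\Psi_t(y)\ge g/2$ for at least a quarter of all $y$. Changing a letter of $y$ changes $\Psi_t$ by at most $\Lambda$. So for improvable $t$, McDiarmid's inequality gives
\begin{equation}\label{mcd}
\PP_y(\Psi_t(y)\le g/4)\le e^{-\kappa'\ell},
\end{equation}
where $\kappa'>0$ does not depend on $K$. Let $\mathcal E$ be the event that at least $K/(4B)$ indices are improvable. It depends only on $X$ and $Y$.

Fix $X$ and the letters of $Y$ outside the group. Among the contents of the group for which $\mathcal E$ holds, if there are any, choose $\mathbf y^*$ with the largest $Z$. Let $\Psi_t^*$ be its functions. Let $\mathbf y=(y_1,\dots,y_K)$ be any content for which $\mathcal E$ holds. Its parts are regular, since it has an ordinary passage. Define
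\[
\Omega_{\mathbf y}(\mathbf i)=\alpha(i_0)\,\beta(i_K)\prod_tZ(x_t,y_t).
\]
Here $\alpha(i)$ counts the alignments of $X$ with the columns before the group whose last matched row is $i$, with $\alpha(0)=1$. The factor $\beta(i)$ counts the alignments of $X_{(i,n]}$ with the columns after the group.

Fix the increments of $\mathbf i$. Different values of $i_0$ then count different alignments, so for large $L$
\[
\sum_{\mathbf i\text{ moderate}}\Omega_{\mathbf y}(\mathbf i)\le(BK\ell+1)^KZ_{\mathbf y}\le e^LZ_{\mathbf y}.
\]
For the content $\mathbf y^*$, at most $\Omega_{\mathbf y^*}(\mathbf i)$ alignments have passage $\mathbf i$. If this passage is ordinary for $\mathbf y^*$ and $t$ is active, Lemmas \ref{reg}(ii) and \ref{rich}(i) give
\[
\Omega_{\mathbf y}(\mathbf i)\ge\Omega_{\mathbf y^*}(\mathbf i)\,e^{G(x_t,y_t)-2L}.
\]
Summing over $\mathbf i$ gives $Z_{\mathbf y}\ge Z_{\mathbf y^*}\exp(\Psi^*_t(y_t)-3L)$. By the choice of $\mathbf y^*$, we have $\Psi_t^*(y_t)\le3L\le g/4$ for every $t$. The functions $\Psi^*_t$ are fixed and the parts $y_t$ are independent. Hence \eqref{mcd} gives
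\[
\PP(\mathcal E)\le\exp(-\kappa'\ell K/(4B))\le e^{-4sL}
\]
if $K$ is large.

\medskip\noindent\emph{Step 2: few groups are crowded.}
Call a group \emph{crowded} if $N$ of the samples have ordinary passages through it with pairwise disjoint row intervals. We claim that for large $L$ and $n$,
\begin{equation}\label{crowd}
\E\,\#\{\text{crowded groups}\}\le e^{-3sL}n.
\end{equation}
In a crowded group, at least $K/(2B)$ indices are active for at least $N/(2B)$ of these $N$ passages. If $\mathcal E$ fails, at least $K/(4B)$ of those indices are not improvable. For each such index $t$, consider the family of words $x_t$ from the passages for which $t$ is active. There are two cases.

Suppose first that one of these families is rich. Condition on $X,Y$, with $t$ not improvable. For a word $y$ with $\Psi_t(y)<g/2$, the probability that some sample has an ordinary passage with $t$ active and $G(x_t,y)\ge g$ is at most $ke^{-g/2}$. Such words $y$ make up at least three quarters of all words. Richness forces this event for a set of them that makes up at least a quarter of all words. By Markov's inequality, the first case has probability at most $4Kke^{-g/2}\le e^{-4sL}$.

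Suppose next that none of the families is rich. The $N$ row intervals form a cell in $X$. Attach to a cell the following event: each of its intervals can be cut into $K$ pieces so that, for at least $K/(4B)$ indices $t$, the $t$th pieces with length in $[\ell/B,B\ell]$ number at least $N/(2B)$ and are not rich. By Lemma \ref{rich}(ii) and independence, this event has probability at most
\[
\xi=2^K(BK\ell+1)^{KN}\exp\big(-\kappa\ell NK/(8B^2)\big).
\]
Choose $K$ so large that also $\xi^{1/N}\le e^{-12sL}$ for large $L$. Colour each interval by its sample. The cells of successive groups then form a $k$-ordered list. Since $Nk^3\le e^{7sL}$ for large $L$, Lemma \ref{chain} bounds the expected number of groups in the second case by $e^{-4sL}n$. Together with Step 1 this proves \eqref{crowd}.

\medskip\noindent\emph{Step 3: most rows are followed by ordinary passages.}
Let $M=K'L$, where $K'$ is a large integer chosen after $K$. Call a row $i$ \emph{good} if every sample $\pi$ has an ordinary passage through a group contained in $(j_\pi(i),j_\pi(i)+AM]$, with row interval in $(i,i+M]$. We claim that on average all but $3\eps n$ rows are good.

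Apply \eqref{sl2} at scale $M$, with $\delta K'\ge3s$. For all but $2\eps n$ rows $i$ on average, every sample has at least $\delta M$ matches in the rectangle
\[
(i,i+M]\times(j_\pi(i),j_\pi(i+M)],
\]
and this rectangle has at most $AM$ columns. All but $3K\ell$ of these matches belong to groups whose columns and row interval both lie in the rectangle. The only exceptions are the two boundary groups and the group of the first match. Among the groups that lie in the rectangle:
\begin{itemize}
\item groups with $i_K-i_0>BK\ell$ contain at most $M/B$ matches;
\item parts with $|x_t|>B\ell$ contain at most $M/B$ matches;
\item parts with $|x_t|<\ell/B$ contain at most $AM/B$ matches;
\item active parts of groups with fewer than $K/B$ active indices contain at most $AM/B$ matches.
\end{itemize}
The total is at most $\delta M/2$. So for large $K'$ the rectangle contains at least $M_0=\lceil\delta M/(4K\ell)\rceil$ moderate passages, and their row intervals are disjoint.

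By Lemma \ref{reg}, a prescribed moderate passage fails to be ordinary with probability at most $3Ke^{-cL}$, where $c$ does not depend on $K'$. There are $L^{O(1)}$ possible passages in a rectangle. Hence a fixed rectangle contains $M_0$ failing passages, in distinct groups and with disjoint row intervals, with probability at most $e^{-cLM_0/2}$. For large $K'$ this is at most $e^{-8sL}$. Apply Lemma \ref{chain} with two intervals and two colours, separately for each sample and each residue of $i$ modulo $M$. The expected number of rows at which some sample has such a rectangle is at most $kL^{O(1)}e^{-4sL}n\le\eps n$. This proves the claim.

\medskip\noindent\emph{Step 4: counting rows.}
If $\mu(j_\pi(i)\in\mathcal R)\ge e^{-sL}$, then some sample has $j_\pi(i)\in\mathcal R$, except with conditional probability $\exp(-e^{sL})$. If $i$ is also good, charge it to a group given by the definition of a good row for this sample. At most $AM|\mathcal R|$ groups are charged, each at most $kM$ times.

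Suppose a group is not crowded. A maximal disjoint family among the row intervals of its sampled ordinary passages has fewer than $N$ members, each of length at most $BK\ell\le M$. For each charged row $i$, the interval $(i,i+M]$ meets one of them. So the group is charged at most $2MN$ times. By \eqref{crowd}, the expected number of rows counted in the theorem is at most
\[
\big(3\eps+\exp(-e^{sL})+2AM^2Ne^{-hL}+kMe^{-3sL}\big)n+O(1).
\]
Let $n\to\infty$, then $L\to\infty$, and finally $\eps\to0$.
\end{proof}

\section{Variance of $\log(1+T_n)$}\label{s5}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X,Y$ be independent uniform words of length $n$ over a fixed alphabet of size $a\ge2$, and let $F_n=\log(1+T_n)$. There is $c_a>0$ such that for all $n\ge1$,
\[
c_an\le\Var F_n\le8n\qquad\text{and}\qquad\E|F_n-\E F_n|\ge c_a\sqrt n .
\]
\end{theorem}

\begin{proof}
The upper bound is in Lemma \ref{del}. For the lower bounds, use the notation of \eqref{R} and put $\Delta=\log R(x)-\log R(1^L)$. We first show that for each $\eps>0$ there is $c(\eps)>0$ such that, for large $L$ and $n$,
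\begin{equation}\label{drop}
\PP(\Delta\ge c(\eps)L)\ge1-2\eps.
\end{equation}

Take $A,\delta$ from Lemma \ref{slope}, and choose $t_0\in(0,1)$ with $\Phi(1,t_0)\le\delta/2$. By Theorem \ref{better},
\[
\eta=\min_{t_0\le t\le A}\big(f(1,t)-\Phi(1,t/a)\big)>0.
\]
If $y$ contains $z$ ones, then $Z(1^L,y)=\binom{L+z}L$. Apply Lemma \ref{reg} with a sufficiently small error. For regular $x,y$ with $|x|=L$ and $t_0L\le|y|\le AL$, it gives
\begin{equation}\label{cmp}
Z(1^L,y)\le e^{-\eta L/2}Z(x,y).
\end{equation}

Let $\mathcal R$ be the set of $j$ for which $Y_{(j,\min(j+AL,n)]}$ is irregular. Then $\E|\mathcal R|\le e^{-hL}n$ for some $h>0$. Apply Theorem \ref{loc} with $s=A+2$. With probability at least $1-2\eps$, the inequalities \eqref{sl1} hold, $x$ is regular, and $\mu(j_\pi(i)\in\mathcal R)\le e^{-sL}$. Since $Z\ge1$, the last inequality and \eqref{R} imply
\[
\sum_{j\in\mathcal R,\ j'\ge j}m(j,j')\le e^{-sL}R(x).
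\]
Split the sum \eqref{R} for $R(1^L)$ into four classes, taken in this order: gaps longer than $AL$, gaps with $j\in\mathcal R$, gaps shorter than $t_0L$, and the rest. The last class is covered by \eqref{cmp}. We obtain
\[
R(1^L)\le e^{-L}+2^{(A+1)L}e^{-sL}R(x)+e^{\delta L/2}+e^{-\eta L/2}R(x).
\]
As $R(x)\ge e^{\delta L}$, each term is exponentially smaller than $R(x)$. This proves \eqref{drop}.

We always have $\Delta\ge-\log R(1^L)$. Use \eqref{drop} with $\eps=1/4$ for the positive part of $\Delta$. For the negative part, use \eqref{drop} with a small $\eps$, the moment bound in Lemma \ref{slope}, and Cauchy--Schwarz. This gives
\[
\E\Delta\ge\big(c(1/4)/2-\sqrt{2C\eps}\,\big)L.
\]
We can therefore fix $L$ so that $\E\Delta\ge1$ for all large $n$.

Let $V$ be the number of occurrences of $1^L$ as a factor of $X$. Since
\[
\E[\Delta\mid i]=\E F_n-\E[F_n\mid X_{(i,i+L]}=1^L],
\]
we have
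\[
\operatorname{Cov}(F_n,V)=-a^{-L}(n-L+1)\,\E\Delta\le-a^{-L}(n-L+1).
\]
The variable $V$ is a sum of $L$-dependent indicators, so $\|V-\E V\|_4=O(\sqrt n)$. H\"older's inequality gives $\|F_n-\E F_n\|_{4/3}\ge c\sqrt n$, which proves the lower bound for the variance. The inequality $\|\cdot\|_{4/3}^2\le\|\cdot\|_1\|\cdot\|_2$ and the upper bound then give $\E|F_n-\E F_n|\ge c'\sqrt n$. Finally, $F_n$ is nonconstant for every $n$, so decreasing $c_a$ covers the finitely many remaining $n$.
\end{proof}

\begin{remark}
Theorem \ref{main} shows that the sequence $(F_n-\E F_n)/\sqrt n$ is tight and that all its limit points are nondegenerate. We do not prove that it converges or that the limit is normal. The proof uses uniform letters and a fixed alphabet, and it gives no explicit value of $c_a$.
\end{remark}

\end{document}
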